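# A direct proof of the Nearest Neighbor ratios for bounded edge costs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Monnot proved that, for symmetric edge costs in $[a;ta]$ with $a>0$ and $t>1$, the nearest neighbor heuristic ($NN$) has tight performance ratio $(t+1)/2t$ for $Max\ TSP$ and $2/(t+1)$ for $Min\ TSP$. We obtain each guarantee by summing a one-line inequality over the edges of an optimal tour, with no partition of the vertices and no transformation of the costs. We also show that both ratios are attained exactly, on every even number of vertices from six on.

*Keywords*: Traveling salesman problem; Nearest neighbor; Performance ratio; Double counting.

An instance $I=(K_n,d)$ of the traveling salesman problem is a complete undirected graph on $V=\{1,\dots,n\}$, $n\ge 3$, with a cost $d(u,v)=d(v,u)$ on each edge $uv$. A tour is a Hamiltonian cycle. $Max\ TSP$ asks for a tour of largest total cost, and $Min\ TSP$ for one of smallest total cost. Given $a>0$ and $t>1$, we append $[a;ta]$ to the name of the problem when all costs lie between $a$ and $ta$. The triangle inequality is not assumed. If an algorithm $A$ returns a tour of cost $A(I)$ and the optimum is $OPT(I)$, its performance ratio on $I$ is

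$$\rho_A(I)=\min\Big\{\frac{A(I)}{OPT(I)},\frac{OPT(I)}{A(I)}\Big\}.$$

The algorithm is an *$r$-approximation* when this ratio is never below $r$.

Rosenkrantz, Stearns and Lewis [4] showed that the worst ratio of $NN$ for metric $Min\ TSP$ is of order $1/\log n$, and Pritchard [3] gave a simpler proof of a guarantee of that order. Fisher, Nemhauser and Wolsey [1] used linear programming to obtain the ratio $1/2$ for $Max\ TSP$ with non-negative costs. Under a more general measure of performance, they also treated arbitrary costs and minimization.

The two theorems below are due to Monnot [2]. For maximization, he orients an optimal tour, splits the vertices according to which of the two tours leaves them by the costlier edge, and uses the composition of the two successor maps to pay for the vertices where $NN$ loses. For minimization, he reflects the costs, checks that the heuristic and optimal tours are preserved, bounds one optimum in terms of the other, and applies the first theorem. He also outlines a direct argument for minimization when the only costs are $a$ and $ta$. His examples reach the two ratios in the limit. The guarantees can also be deduced by applying the bound $1/2$ of [1] to the costs $d-a$ and $ta-d$, but that bound must then be proved first.

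Our proof needs none of these steps. As in [4], we label each vertex with the cost of the edge by which $NN$ leaves it, and we observe that an edge is no better than the label of its endpoint visited first. This observation also underlies inequality (1.1) of [2]. Summing vertex labels along a tour is the usual weak duality argument for the degree constraints, close in spirit to [1]. Neither ingredient is new. The simplification is to compare the label of the *other* endpoint with the *same* edge, at the price of a factor $t$. The final ratio then appears on each edge separately, for either goal. The tight instances are those of [2] with the cost of one edge changed, which removes the passage to the limit.

## 1. The Nearest Neighbor tour

For $goal\in\{\max,\min\}$, the heuristic is the following.

$[NN_{goal}]$
**input**: an instance $I=(K_n,d)$;
**output**: a tour of $I$;

1. Start at vertex $1$.
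2. While some vertex is unvisited, move from the current vertex $u$ to an unvisited vertex $v$ with $d(u,v)$ largest (if $goal=\max$) or smallest (if $goal=\min$).
3. Return to the starting vertex.

As in [2], ties go to the smallest index. Only the tight instances use this convention: the guarantees hold for any starting vertex and any way of breaking ties.

Let $c(v)$ be the cost of the edge by which this tour leaves $v$. For the last vertex, it is the cost of the closing edge. Let $H$ be the edge set of an optimal tour. Every vertex lies on exactly two edges of $H$, so

$$2\,NN_{goal}(I)=2\sum_{v\in V}c(v)=\sum_{uv\in H}\big(c(u)+c(v)\big).\tag{1.1}$$

**Theorem 1.1.** *For $Max\ TSP[a;ta]$, the performance ratio of $[NN_{\max}]$ is at least $\frac{t+1}{2t}$. For every even $n\ge 6$, some instance on $n$ vertices attains this value.*

**Proof:** Take an edge $uv$, with $u$ visited before $v$. The heuristic could have moved from $u$ to $v$, so $c(u)\ge d(u,v)$. Also $c(v)\ge a\ge d(u,v)/t$. Hence

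$$c(u)+c(v)\ \ge\ \Big(1+\frac1t\Big)\,d(u,v).\tag{1.2}$$

By (1.1), summing over $H$ gives $2\,NN_{\max}(I)\ge(1+1/t)\,OPT_{\max}(I)$, which is the guarantee.

For tightness, let $n=2k$ with $k\ge3$, and let $R=\{k+1,\dots,2k\}$. Call an edge *bad* if it has both ends in $R$ or joins $2k$ to $1$, and *good* otherwise. Good edges cost $ta$ and bad edges cost $a$.

The heuristic visits $1,2,\dots,2k$ in this order. Indeed, at a vertex $i\le k$ the edge to $i+1$ is good, at a vertex $i>k$ all available edges are bad, and ties go to $i+1$. The closing edge is bad, so this tour has $k$ good edges and $k$ bad ones.

Now place $1,\dots,k$ in order on a circle and insert one vertex of $R$ in each gap, with $2k$ between $2$ and $3$. The resulting tour has only good edges, so it is optimal. The ratio is therefore

$$\frac{kta+ka}{2kta}=\frac{t+1}{2t}.\qquad\square$$

Minimization is handled by reversing the inequalities.

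**Theorem 1.2.** *For $Min\ TSP[a;ta]$, the performance ratio of $[NN_{\min}]$ is at least $\frac{2}{t+1}$. For every even $n\ge 6$, some instance on $n$ vertices attains this value.*

**Proof:** Take an edge $uv$, with $u$ visited before $v$. This time the greedy choice gives $c(u)\le d(u,v)$, while $c(v)\le ta\le t\,d(u,v)$. Hence

$$c(u)+c(v)\ \le\ (1+t)\,d(u,v).\tag{1.3}$$

By (1.1), summing over $H$ gives $2\,NN_{\min}(I)\le(1+t)\,OPT_{\min}(I)$, which is the guarantee.

For tightness, keep the same good and bad edges, but let good edges cost $a$ and bad edges cost $ta$. The heuristic still prefers good edges, so it returns the same tour, and the tour made of good edges is still optimal. The ratio is

$$\frac{2ka}{ka+kta}=\frac{2}{t+1}.\qquad\square$$

We end with a remark that the theorems do not need: neither ratio is attained for any other $n$. If a ratio is attained, then (1.2) or (1.3) is an equality on every edge of $H$. Call $ta$ the best cost and $a$ the worst for maximization, and the reverse for minimization. Equality forces each edge of $H$ to have the best cost, its earlier end to be labeled with the best cost, and its later end with the worst. The two labels thus alternate along $H$, so $n$ is even. The last vertex visited has the worst label, so the closing edge is not in $H$. If $n=4$, the second vertex visited must then be adjacent in $H$ to both the first and the last. It would carry both labels, which is impossible since $t>1$.
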